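\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\Short}{{\normalfont\textsc{Short}}}
\newcommand{\ideal}{\mathit{top}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Rep}{\mathit{Rep}}
\DeclareMathOperator{\sgn}{sgn}

\title{How Short Can a Shortlist Be?\\ Pessimistic Manipulation and Equal Treatment in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-stage model of participatory budgeting of Rey, Endriss and de Haan, the only shortlisting rule known to resist unrestricted pessimistic manipulation keeps every proposal. If each of $n$ agents proposes one budget's worth of projects, its shortlist can cost $n$ budgets. We ask how much better a non-wasteful rule resisting such manipulation can do, given cardinality- or cost-based preferences and a strongly unanimous allocation rule. The optimal worst case is $2$ budgets in general, and exactly $n$ for anonymous rules. For equitable rules, which give all agents the same role, it depends on the arithmetic of $n$: it is exactly $n$ when $n$ is prime, but $O(n^{0.793})$ when $n$ is a power of two. For random proposals from a large pool of projects that each cost the whole budget, the best equitable rules average between $\sqrt n$ and $O(\sqrt{n\log n})$ budgets for every $n$, whereas anonymous rules average $n-o(1)$. The lower bounds use projects costing more than half the budget.
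\end{abstract}

\section{Introduction}

A participatory budgeting (PB) process usually starts with many more ideas than can be put to a vote. Residents submit proposals, the organisers cut them down to a shortlist, and a vote then decides what is funded. \citet{REH21} model these two stages together and study whether an agent can gain by misreporting in the first one. Their findings are negative, with one exception: the \emph{nomination rule} is immune to pessimistic manipulation by agents who see the proposals of the others, a property called U-FSSP-P.

The nomination rule, however, keeps everything that is proposed. This prompts our question: \emph{how short can the shortlist of a U-FSSP-P rule be?} We measure the \emph{length} of a rule by the worst-case cost of its shortlist, in multiples of the budget, when each individual proposal fits the budget. Nomination has length $n$, the number of agents.

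\medskip

The answer is governed by the sense in which agents are treated equally. All our results concern non-wasteful U-FSSP-P rules for $n\geq3$ agents with cardinality- or cost-based preferences, followed by a strongly unanimous allocation rule such as greedy approval.
\begin{enumerate}
\item With no requirement of equal treatment, the optimal length is $2$.
\item For \emph{anonymous} rules it is exactly $n$. More precisely, on any instance with $m$ projects costing over half the budget, agents proposing at most one project each can force a shortlist of more than $\min(n,m)-2\sqrt m$ projects, and of $n$ projects if $m\geq 2n-1$.
\item A rule is \emph{equitable} if any agent can be mapped to any other by a symmetry of the rule, as when agents sit at a round table and only relative positions matter. For equitable rules the optimal length is exactly $n$ if $n$ is prime, but below $\frac32n^{\log_43}$ if $n$ is a power of two. Thus $65\,537$ agents require $65\,537$ budgets, while $9\,841$ suffice for $65\,536$ agents.
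\item The role of primes disappears on average. Suppose agents propose distinct random projects out of at least $n^3$, each costing the whole budget. Then the best expected size of the shortlist lies between $\sqrt n$ and $O(\sqrt{n\log n})$ for equitable rules, and is $n-o(1)$ for anonymous ones.
\end{enumerate}
All rules we construct are deterministic and U-FSSP-P on every instance. The restriction to expensive projects in the lower bounds matters: if all projects have the same cost and two of them fit the budget, an anonymous rule manages with $3$ budgets.

\paragraph{Related work.}
\citet{REH21} show that two particular families of rules of bounded length fail U-FSSP-P, and that no non-wasteful rule, paired with an exhaustive allocation rule, meets the stronger, awareness-restricted requirement. Later work examines equilibria among proposers \citep{FJKLP25} and calls for a study of the trade-offs between the size of a shortlist and other desiderata \citep{EHX26}. We know of no earlier bounds on the length of U-FSSP-P rules. That strategy-proofness can force set-valued rules to be indecisive is familiar from voting with rankings \citep{DS00,BBL22}.

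We take equitability from \citet{BHJTY21}. For two alternatives, they prove that winning coalitions have at least $\sqrt n$ members and that $2\lceil\sqrt n\rceil-1$ is attainable for every $n$. Our $\sqrt n$ bound uses their argument, and our result for primes shows that their upper bound has no worst-case analogue here. Several other ideas come from combinatorics. The proof of Theorem~\ref{thm:anon} adapts the counting behind the inequality of \citet{Tits64} for Steiner systems. Our panels are subcube partitions \citep[see][]{FKW02}. Theorem~\ref{thm:div} uses divisibility in the manner of \citet{RV76}. The recursion in Theorem~\ref{thm:quarter} is a symmetric relative of the iterated four-bit function of \citet{Amb06}. The rule in Theorem~\ref{thm:jump} adapts the coalescing paths of \citet{BSW05}.

\paragraph{Paper outline.}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:panel} introduces panel rules. Sections~\ref{sec:anon} and~\ref{sec:equit} treat anonymous and equitable rules in the worst case. Section~\ref{sec:random} deals with random proposals.

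\section{The Model}\label{sec:model}

We first recall what we need from \citet{REH21} and then define the notions specific to our question.

\subsection{The Two Stages}

There are $n\geq3$ agents, forming the set $\N=\{0,\ldots,n-1\}$, which we identify with $\Z_n$. An \emph{instance} $I=\langle\mathbb P,c,b\rangle$ consists of a finite set of projects $\mathbb P=\{p_1,p_2,\ldots\}$, a budget $b$, and additive costs with $0<c(p)\leq b$. A set of projects is \emph{feasible} if it costs at most $b$.

Each agent $i$ submits a possibly empty \emph{proposal} $P_i\subseteq\mathbb P$. A \emph{shortlisting rule} maps $I$ and the profile $\bP=(P_i)_{i\in\N}$ to a set $\Short(I,\bP)\subseteq\bigcup\bP$, written $S(\bP)$ when the rule and the instance are fixed. The rule is \emph{non-wasteful} if always $c(S(\bP))\geq b$ or $S(\bP)=\bigcup\bP$. It is \emph{representatively efficient} if no set costing at most $c(S(\bP))$ contains as many projects of each $P_i$ as $S(\bP)$ does, and more of some $P_i$. The nomination rule returns $\bigcup\bP$.

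An \emph{allocation rule} $F$ then maps approval ballots over the shortlist to a feasible subset of it. We fix $F$ and assume that it is \emph{strongly unanimous}: if all agents but at most one cast the same feasible ballot $A$, then the outcome contains $A$.\footnote{This axiom is taken from the first arXiv version of \citet{REH21}, where it is assumed in the result on the nomination rule.} The greedy approval rule, which goes through the projects by decreasing approval score and funds those that still fit, is an example.

\subsection{Preferences and Manipulation}

Agent $i$ has a strict ranking of $\mathbb P$. Their \emph{ideal set} $\ideal_i(K)$ within $K\subseteq\mathbb P$ is obtained by going through $K$ in this order and keeping each project that still fits the budget. Given an ideal set $\tau$, the agent compares allocations $\pi$ either by $|\pi\cap\tau|$ or by $c(\pi\cap\tau)$. Our results hold for both choices.

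For a shortlist $S$, let $\Out_i(S)$ be the set of outcomes of $F$ that arise when the others cast arbitrary ballots and $i$ casts their best response with respect to $\ideal_i(S)$, ties being broken in a fixed way. Its members are feasible subsets of $S$, and by strong unanimity,
\begin{equation}\label{eq:reach}
\text{every feasible $A\subseteq S$ is contained in some member of $\Out_i(S)$.}
\end{equation}
A deviation by $i$ that turns the shortlist $S$ into $S'$ is a \emph{successful pessimistic manipulation} if, judged by the ideal set $\ideal_i(S\cup S')$, every member of $\Out_i(S')$ is at least as good as every member of $\Out_i(S)$, and at least one of these comparisons is strict.

An unrestricted manipulator knows a set $K$ of projects, consisting of those they conceived themselves and those proposed by others.

\begin{definition}[Admissibility]
A shortlisting rule is \emph{U-FSSP-P} if, for every instance, agent $i$, ranking, proposals of the other agents, and set $K\subseteq\mathbb P$ containing those proposals, replacing $\ideal_i(K)$ by another subset of $K$ is never a successful pessimistic manipulation. It is \emph{admissible} if it is U-FSSP-P and non-wasteful.
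\end{definition}

\subsection{Length and Equal Treatment}

\begin{definition}[Length]
The \emph{length} of a shortlisting rule is the supremum of $c(\Short(I,\bP))/b$ over all instances and all profiles of feasible proposals.
\end{definition}

\noindent Truthful proposals are always feasible. Manipulators remain free to submit infeasible ones.

\begin{definition}[Anonymity and Equitability]
Let $\Gamma$ be the group of permutations $g$ of $\N$ such that $\Short(I,\bP\circ g)=\Short(I,\bP)$ for all $I$ and $\bP$, where $(\bP\circ g)_i=P_{g(i)}$. The rule is \emph{anonymous} if $\Gamma$ contains all permutations, and \emph{equitable} if $\Gamma$ acts transitively on $\N$.
\end{definition}

\section{Panel Rules}\label{sec:panel}

We begin with a way of obtaining admissible rules. The idea is that every agent should either have their whole proposal accepted or have no influence.

\begin{lemma}\label{lem:suff}
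A shortlisting rule is admissible if, for every instance and profile $\bP$:
\begin{enumerate}
\item[(i)] no agent $i$ with $P_i\not\subseteq S(\bP)$ can change the shortlist by changing their proposal;
\item[(ii)] $c(S(\bP))>b$ or $S(\bP)=\bigcup\bP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Non-wastefulness follows from (ii). Let $S$ be the shortlist when $i$ proposes $\tau=\ideal_i(K)$, and $S'$ the shortlist after a deviation. Both are subsets of $K$. If $S=S'$, the two sets of outcomes coincide. If all the required weak comparisons then hold, they hold in both directions, so none is strict.

Assume $S\neq S'$. By (i), $\tau\subseteq S$. Deleting projects that the greedy procedure skips does not affect it, so $\ideal_i(S\cup S')=\tau$. Moreover, $\tau\cup\{p\}$ is infeasible for every $p\in K\setminus\tau$. By \eqref{eq:reach} we get $\tau\in\Out_i(S)$, so it suffices to find a member of $\Out_i(S')$ that does not contain $\tau$.

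If $\tau\not\subseteq S'$, any member will do. If there is some $p\in S'\setminus\tau$, take a member containing $p$. The remaining case is $S'=\tau$. Then $c(S')\leq b$, so by (ii) all proposals of the other agents lie in $\tau$. This gives $S=\tau=S'$, which we excluded.
\end{proof}

Given a profile, the \emph{cost} of a set $W$ of agents is $c(\bigcup_{i\in W}P_i)$.

\begin{definition}[Panel Rule]
A \emph{panel rule} chooses, for each instance and profile, a set $W(\bP)\subseteq\N$ and shortlists $\bigcup_{i\in W(\bP)}P_i$. The choice must be
\begin{itemize}
\item \emph{stable}: if $\bP'$ agrees with $\bP$ on $W(\bP)$, then $W(\bP')=W(\bP)$; and
\item \emph{ample}: $W(\bP)$ costs more than $b$ or contains all agents.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:panel}
Every panel rule is admissible and representatively efficient.
\end{proposition}

\begin{proof}
An agent with $P_i\not\subseteq S(\bP)$ is outside the panel, so stability gives condition (i) of Lemma~\ref{lem:suff}. Ampleness gives (ii). A set that represents every panel member as well as $S(\bP)$ does must contain $S(\bP)$. If it costs no more, it equals $S(\bP)$.
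\end{proof}

Nomination is the panel rule with $W(\bP)=\N$. At the other extreme, the \emph{serial rule} takes the shortest initial segment of $0,1,\ldots,n-1$ that costs more than $b$, or all of $\N$ if there is none.

\begin{proposition}\label{prop:serial}
The least length of an admissible rule is $2$, attained by the serial rule.
\end{proposition}

\begin{proof}
The serial panel is stable and ample. It costs at most $b$ before its last member joins, and a feasible proposal adds at most $b$. Conversely, let $0<\varepsilon<1$ and suppose that just two projects, each of cost $(1-\varepsilon)b$, are proposed, by different agents. A non-wasteful rule must keep both.
\end{proof}

\section{Anonymous Rules}\label{sec:anon}

The serial rule favours the first agents. To see what removing this privilege costs, we need a partial converse of Lemma~\ref{lem:suff}.

Call a project \emph{large} if it costs more than $b/2$, and fix a set $L$ of large projects. A profile is \emph{simple} if each agent proposes one project of $L$ or nothing. An agent is \emph{rejected} if they propose a project that is not shortlisted. Under a non-wasteful rule, the shortlist is non-empty as soon as anything is proposed.

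\begin{lemma}\label{lem:nec}
Consider an admissible rule and a simple profile $\bP$. Let $\bP'$ arise by letting some rejected agents each switch to another project of $L$. Then $S(\bP')\subseteq S(\bP)$. Equality holds if none of them switches to a project of $S(\bP)$.
\end{lemma}

\begin{proof}
Suppose first that only agent $i$ switches, away from $p\notin S(\bP)$, and that some $q$ lies in $S(\bP')\setminus S(\bP)$. Let $K=L$, and let $i$ rank $p$ first and, if $q\neq p$, rank $q$ second. No two large projects fit the budget together, so $\{p\}$ is the truthful proposal. The ideal set within $S(\bP)\cup S(\bP')$ is $\{t\}$, where $t=p$ if $p\in S(\bP')$ and $t=q$ otherwise. In both cases $t\in S(\bP')\setminus S(\bP)$. All outcomes for $S(\bP)$ therefore have value zero, while by \eqref{eq:reach} some outcome for $S(\bP')$ contains $t$. This is a successful pessimistic manipulation, a contradiction.

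If several agents switch, let them do so in turn. The shortlist can only shrink, so each is still rejected when their turn comes. Finally, if all new proposals lie outside $S(\bP)$, then those who switched are rejected in $\bP'$. Letting them switch back gives $S(\bP)\subseteq S(\bP')$.
\end{proof}

Now let the rule be anonymous as well. For $X\subseteq L$ with $|X|\leq n$, write $S(X)$ for the shortlist when each project of $X$ is proposed by one agent and the remaining agents propose nothing. We abbreviate $Y\cup\{z\}$ as $Y+z$.

\begin{lemma}\label{lem:displace}
Consider an anonymous admissible rule, a set $Y\subseteq L$ with $|Y|<n$, and $y\in Y$. There is at most one $z\in L\setminus Y$ such that $z\in S(Y+z)$ and $y\notin S(Y+z)$.
\end{lemma}

\begin{proof}
Suppose $z\neq z'$ both qualify, and let $X=(Y\setminus\{y\})\cup\{z,z'\}$. In $Y+z$, let the rejected proposer of $y$ switch to $z'$. Lemma~\ref{lem:nec} gives $S(X)=S(Y+z)$. In the same way, $S(X)=S(Y+z')$. But $z$ belongs to the first of these shortlists and not to the second.
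\end{proof}

\begin{theorem}\label{thm:anon}
Consider an anonymous admissible rule and an instance with $m\geq1$ large projects. For every integer $s$ with $1\leq s\leq\min(n,m)$, some simple profile has a shortlist of size at least
\[s-\left\lfloor\frac{s-1}{m-s+1}\right\rfloor.\]
In particular, some simple profile has a shortlist of size greater than $\min(n,m)-2\sqrt m$, and of size $n$ if $m\geq2n-1$. The least length of an anonymous admissible rule is $n$.
\end{theorem}

\begin{proof}
Let $L$ be the set of all large projects. Take $X\subseteq L$ of size $s$ and $a\in S(X)$, and put $Y=X\setminus\{a\}$. Then $z\in S(Y+z)$ for every $z\in L\setminus Y$. Otherwise $z\neq a$, and the rejected proposer of $z$ could add $a$ to the shortlist by switching to it, contrary to Lemma~\ref{lem:nec}.

By Lemma~\ref{lem:displace}, the $m-s+1$ sets $Y\setminus S(Y+z)$ are thus pairwise disjoint. They lie in a set of size $s-1$, so the smallest of them gives the displayed bound.

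For $m\geq2n-1$, choose $s=n$. In general, choose $s=\min(n,m-\lceil\sqrt m\rceil+1)$, so that $s>\min(n,m)-\sqrt m$ and $(s-1)/(m-s+1)<\sqrt m$. Finally, an instance with $2n-1$ projects of cost $b$ shows that the length is at least $n$, which nomination attains.
\end{proof}

We close this section by testing the two hypotheses of the theorem. First, the threshold $2n-1$ cannot be lowered in general. A \emph{Steiner system} with parameters $(t,k,v)$ is a family of $k$-subsets of a $v$-set such that each $t$-subset lies in exactly one of them. Such systems exist for $(1,2,4)$, $(3,4,8)$ and $(5,6,12)$ \citep[see][]{Witt38}.

\begin{proposition}\label{prop:steiner}
For $n\in\{3,5,7\}$ there is an anonymous admissible rule that shortlists at most $n-1$ projects on every simple profile of an instance consisting of $2n-2$ projects of cost $b$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ consist of the complements of the sets of a Steiner system on $\mathbb P$ with parameters $(n-2,n-1,2n-2)$. Its members have size $n-1$, and every $n$-set contains exactly one of them. Call $T\in\mathcal T$ \emph{present} if, for every $p\in T$, some agent proposes exactly $\{p\}$. At most one member is present, since there are at most $n$ singleton proposals. Shortlist it if it exists. Otherwise, and on all other instances, use nomination.

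An agent with $P_i\not\subseteq T$ is not needed for the presence of $T$, and $c(T)>b$, so Lemma~\ref{lem:suff} applies. If a simple profile contains $n$ different projects, some member of $\mathcal T$ is present.
\end{proof}

Second, among instances with equal costs, the threshold $b/2$ is exact.

\begin{proposition}\label{prop:cheap}
There is an anonymous admissible rule whose shortlist costs at most $3b$ on every instance in which all projects have the same cost $\gamma\leq b/2$.
\end{proposition}

\begin{proof}
Use nomination on all other instances. Let $\beta=\lfloor b/\gamma\rfloor\geq2$. The \emph{flagship} of a non-empty proposal is its project of lowest index. List the projects that are flagships by index, followed by the other proposed projects by index, and shortlist the first $3\beta$ (or all, if there are fewer). This rule is anonymous. As $b<3\beta\gamma\leq3b$, it is non-wasteful and meets the bound.

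Let $S$ and $S'$ be the shortlists before and after agent $i$ deviates from their truthful proposal. If $|S'|<2\beta$, the others propose fewer than $2\beta$ projects. Then both shortlists are those of nomination, and the deviation is unsuccessful.

Let $|S'|\geq2\beta$. The set $\tau=\ideal_i(S\cup S')$ has size $\beta$. Applying \eqref{eq:reach} to $\beta$ projects of $S'\setminus\tau$ gives an outcome for $S'$ of value zero. By \eqref{eq:reach} again, it suffices to show that $\tau$ meets $S$. The truthful flagship of $i$ is among their $\beta$ favourite projects in $K$, so if it lies in $S$, it lies in $\tau$. If it does not lie in $S$, then $S$ consists of the first $3\beta$ flagships of the others. In that case $|S'\setminus S|\leq1<|\tau|$.
\end{proof}

\section{Equitable Rules}\label{sec:equit}

We now weaken anonymity to equitability. Whether this helps depends on the number of agents.

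\subsection{An Arithmetic Obstruction}

A simple profile is \emph{distinct} if the agents propose $n$ different projects. We view it as an injection $x\colon\N\to L$ and write $\Rep(x)=\{i\in\N\mid x_i\in S(x)\}$ for the set of represented agents. Note that $|\Rep(x)|=|S(x)|$.

\begin{theorem}\label{thm:div}
Consider an equitable admissible rule and a set $L$ of $2n-1$ large projects. If $k$ is the largest size of a shortlist on the distinct profiles over $L$, then $n$ divides $k!$.
\end{theorem}

\begin{proof}
Put $m=2n-1$. The \emph{class} of a distinct profile $x$ is the set of distinct profiles $y$ that agree with $x$ on $\Rep(x)$. In such a $y$, the agents outside $\Rep(x)$ propose projects outside $S(x)$. By Lemma~\ref{lem:nec}, $S(y)=S(x)$, and hence $\Rep(y)=\Rep(x)$. The classes therefore partition the distinct profiles. A class with $t$ represented agents has $(m-t)!/(m-n)!$ members. Since $t\leq k$, this number is a multiple of $(m-k)!/(m-n)!$.

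Call the proposer of the lowest-indexed shortlisted project the \emph{leader}. All profiles in a class have the same leader. If $g\in\Gamma$ and $x$ has leader $i$, then $x\circ g$ has leader $g^{-1}(i)$. By transitivity, every agent leads equally many profiles. The profiles led by agent $0$ form a union of classes, so
\[\frac{(m-k)!}{(m-n)!}\quad\text{divides}\quad\frac1n\cdot\frac{m!}{(m-n)!}.\]
Thus $n$ divides $m(m-1)\cdots(m-k+1)$, which is congruent to $(-1)^kk!$ modulo $n$.
\end{proof}

Taking projects of cost $b$, and recalling that nomination is equitable, we obtain the following.

\begin{corollary}\label{cor:prime}
The length of an equitable admissible rule is at least the largest prime factor of $n$. If $n$ is prime, the least possible length is exactly $n$.
\end{corollary}

\subsection{The Quartering Rule}

When $n$ has many factors of two, we can do much better. We seat the agents on a circle, split them into four interleaved groups, and let three of the groups dismiss the fourth. The difficulty is to single out one group when no group is special and the dismissed group must have no say. The following observation achieves this.

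\begin{lemma}\label{lem:pattern}
Let $(s_r)_{r\in\Z_8}$ have entries in $\{+1,-1,0\}$ and satisfy $s_{r+4}=-s_r$. At most one $r\in\Z_8$ satisfies $(s_r,s_{r+1},s_{r+2})=(+1,+1,-1)$. If no entry is zero, exactly one does.
\end{lemma}

\begin{proof}
There are $16$ such sequences without zeros, namely the eight rotations of each of
\[{+}{+}{+}{+}{-}{-}{-}{-}\qquad\text{and}\qquad{+}{+}{-}{+}{-}{-}{+}{-}.\]
Read cyclically, each contains ${+}{+}{-}$ exactly once. Any other sequence becomes one of these when each opposite pair of zeros is replaced by opposite signs, and this destroys no occurrence.
\end{proof}

\begin{example}
Let agents $0,\ldots,7$ propose $p_1,p_2,p_7,p_4,p_5,p_6,p_3,p_8$, respectively, all of cost $b$. Set $s_r=+1$ if the project of agent $r$ has a lower index than that of agent $r+4$, and $s_r=-1$ if it has a higher one. The pattern occurs at $r=0$, and we dismiss the pair $\{3,7\}$ that is not involved in it. Whatever these two agents propose instead, the pattern stays where it is.
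\end{example}

To iterate this, we need every panel to produce a sign of its own, and we need to cope with agents who submit equal proposals.

\begin{theorem}\label{thm:quarter}
Let $n=2^au$ with $u$ odd. There is an equitable, admissible and representatively efficient rule of length less than $\frac32\cdot3^{a/2}u$. If $n$ is a power of two, this bound equals $\frac32n^{\log_43}$.
\end{theorem}

\begin{proof}
Fix an instance and a linear order on the alphabet consisting of all subsets of $\mathbb P$ and a blank symbol. For a word $x$ indexed by $\Z_\ell$, define its rotation by $(\sigma x)_i=x_{i+1}$. For each $\ell\in\{u,2u,4u,\ldots\}$ we construct a stable and ample panel $W_\ell$ for profiles indexed by $\Z_\ell$ such that
\begin{equation}\label{eq:rot}
W_\ell(\sigma x)=W_\ell(x)-1,
\end{equation}
together with a number $k_\ell\geq1$ such that $W_\ell(x)$ costs at most $k_\ell b$ when all proposals are feasible. For $\ell\in\{u,2u\}$, take $W_\ell(x)=\Z_\ell$ and $k_\ell=\ell$. We now pass from $\ell$ to $4\ell$.

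\emph{Signs.} The \emph{trace} of a profile $y$ on $\Z_\ell$ is the word $w$ obtained by blanking the entries outside $W_\ell(y)$. Let $d$ be the least positive integer with $\sigma^dw=w$. It divides $\ell$. If $d$ is odd, put $\sgn(y)=0$. In this case $d$ divides $u$, so the panel members submit at most $u$ different proposals. If $d$ is even, put $\sgn(y)=(-1)^j$, where $\sigma^jw$ is the lexicographically least rotation of $w$. This is well defined because $j$ is unique modulo $d$. By \eqref{eq:rot}, the trace of $\sigma y$ is $\sigma w$, and so $\sgn(\sigma y)=-\sgn(y)$.

\emph{The panel.} Let $x$ be a profile on $\Z_{4\ell}$. For every integer $r$, define
\[x^r=(x_{r+4j})_{j\in\Z_\ell},\qquad B_r=\{r+4j\mid j\in W_\ell(x^r)\},\qquad s_r=\sgn(x^r).\]
Since $x^{r+4}=\sigma x^r$, we have $B_{r+4}=B_r$ and $s_{r+4}=-s_r$. Call $r$ \emph{decisive} if $(s_r,s_{r+1},s_{r+2})=(+1,+1,-1)$ and $B_r\cup B_{r+1}\cup B_{r+2}$ costs more than $b$. By Lemma~\ref{lem:pattern}, at most one $r$ modulo $8$ is decisive. Set
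\[W_{4\ell}(x)=\begin{cases}B_r\cup B_{r+1}\cup B_{r+2}&\text{if $r$ is decisive,}\\ B_0\cup B_1\cup B_2\cup B_3&\text{if no $r$ is decisive.}\end{cases}\]

\emph{Stability.} As $W_\ell$ is stable, changing proposals outside $B_r$ affects neither $B_r$ nor the trace of $x^r$, and hence not $s_r$. So after changes outside $W_{4\ell}(x)$, in the first case $r$ remains decisive with the same three sets. In the second case all the data used in the definition are unchanged.

\emph{Ampleness.} If $W_{4\ell}(x)$ costs at most $b$, we are in the second case and each $B_r$ costs at most $b$. As $W_\ell$ is ample, each $B_r$ is a whole residue class modulo $4$, so $W_{4\ell}(x)=\Z_{4\ell}$.

\emph{Symmetry.} We have $(\sigma x)^r=x^{r+1}$. Rotating $x$ thus replaces $s_r$ by $s_{r+1}$ and $B_r$ by $B_{r+1}-1$. In particular, $r$ is decisive for $\sigma x$ exactly if $r+1$ is decisive for $x$. This gives \eqref{eq:rot} for $4\ell$.

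\emph{Cost.} Let all proposals be feasible. If some $r$ is decisive, the panel costs at most $3k_\ell b$. If the sign pattern occurs at a non-decisive $r$, it costs at most $b+k_\ell b$. If the pattern does not occur, then some $s_r$ is zero by Lemma~\ref{lem:pattern}. That $B_r$ costs at most $ub$, and the panel costs at most $(3k_\ell+u)b$. We may therefore take $k_{4\ell}=3k_\ell+u$.

Solving the recurrence gives $k_n=(3^{e+1}-1)u/2$ for $a=2e$, and $k_n=(5\cdot3^e-1)u/2$ for $a=2e+1$. Both are below $\frac32\cdot3^{a/2}u$. By \eqref{eq:rot}, the panel rule defined by $W_n$ is invariant under rotations and hence equitable. Proposition~\ref{prop:panel} gives the other properties.
\end{proof}

\section{Random Proposals}\label{sec:random}

We finally ask whether our lower bounds reflect typical behaviour. Consider an instance with projects $L=\{p_1,\ldots,p_m\}$, all of cost $b$. The \emph{average length} of a rule is the expected size of its shortlist on a uniformly random distinct profile.

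\begin{proposition}\label{prop:avg}
Let $m\geq2n$ and consider an admissible rule.
\begin{itemize}
\item If it is anonymous, it shortlists all $n$ proposals with probability at least $1-\frac{n}{m-n+1}$.
\item If it is equitable, its average length is at least $\sqrt n$.
\end{itemize}
\end{proposition}

\begin{proof}
For the first claim, count the triples $(X,z,y)$ with $|X|=n$, $z\in S(X)$ and $y\in X\setminus S(X)$. Every $X$ with $S(X)\neq X$ occurs in $|S(X)|\,(n-|S(X)|)\geq n-1$ triples. By Lemma~\ref{lem:displace}, a triple is determined by $X\setminus\{z\}$ and $y$, so there are at most $(n-1)\binom m{n-1}$ triples. Hence at most $\binom m{n-1}=\frac n{m-n+1}\binom mn$ sets $X$ have $S(X)\neq X$.

For the second claim, let $x$ and $y$ be distinct profiles with no project in common, and let $g\in\Gamma$. Then $\Rep(x)$ meets $\Rep(y\circ g)=g^{-1}(\Rep(y))$. Indeed, otherwise consider the profile that agrees with $x$ on $\Rep(x)$ and with $y\circ g$ elsewhere. By Lemma~\ref{lem:nec}, its shortlist would lie in $S(x)\cap S(y)=\emptyset$.

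For uniformly random $g\in\Gamma$, transitivity shows that $\Rep(x)\cap g^{-1}(\Rep(y))$ has expected size $|S(x)|\,|S(y)|/n$. This number is thus at least $1$, and so $|S(x)|+|S(y)|\geq2\sqrt n$. Now average over all such pairs $(x,y)$, noting that each of the two components is uniformly distributed.
\end{proof}

For $m\geq n^3$, anonymous admissible rules thus have average length $n-o(1)$. Equitable rules come close to $\sqrt n$, even when $n$ is prime.

\begin{theorem}\label{thm:jump}
For every $n$ there is an equitable, admissible and representatively efficient rule whose average length is $O(\sqrt{n\log n})$, uniformly over all $m\geq n^3$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large, using nomination otherwise. Put
\[h=\left\lfloor\sqrt{n/(4\ln n)}\right\rfloor,\qquad T=\lceil3h\ln n\rceil,\qquad M=\lceil4n/h\rceil,\]
so that $h\geq2$, $hT<n$, and $T+M=O(\sqrt{n\log n})$.

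\emph{The rule.} Let the \emph{jump} $J_i\in\{1,\ldots,h\}$ be congruent modulo $h$ to the lowest index of a project in $P_i$, with $J_i=1$ if $P_i=\emptyset$. Draw an arc from each $i\in\Z_n$ to $i+J_i$. Let $Z\neq\emptyset$ be the set of agents on directed cycles, and $R_t$ the set of agents reachable in zero or more steps from the window $\{t,\ldots,t+h-1\}$. Fix a linear order on proposals. If the least proposal submitted within $Z$ comes from exactly one agent $t\in Z$, and $R_t$ costs more than $b$, the panel is $R_t$. Otherwise it is $\N$.

This panel is ample and satisfies \eqref{eq:rot}. For stability, only the case of a panel $R_t$ needs checking. No arc jumps over a window, so every cycle meets the window at $t$ and lies in $R_t$. Changing proposals outside $R_t$ leaves $R_t$ and its arcs unchanged. It therefore leaves $Z$ and the choice of $t$ unchanged as well. By Proposition~\ref{prop:panel}, it remains to bound the average length.

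\emph{Independent jumps.} Suppose first that the jumps are independent and uniform. We explore $R_0$ by placing tokens on the integers $0,\ldots,h-1$. As long as the leftmost token is at a position $i<n$, move it to $i+J_i$, merging it with any token already there. The leftmost position increases by between $1$ and $h$ in each step, so each step reads a fresh jump. At the end, all tokens lie in $\{n,\ldots,n+h-1\}$, which is the initial window modulo $n$. Hence $|R_0|$ is the number of steps. As $hT<n$, at least $T$ steps are made.

By induction, if the leftmost token is at $i$, all others lie in $\{i+1,\ldots,i+h-1\}$. When there are $j+1$ tokens, a step thus causes a merger with probability exactly $j/h$. These are the transition probabilities of a collector who misses $j$ out of $h$ coupons. So more than one token remains after $T$ steps with probability at most $he^{-T/h}\leq n^{-2}$.

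A single remaining token needs more than $M$ further steps only if $M$ fresh jumps sum to less than $n\leq Mh/4$. The expected sum exceeds $Mh/2$, so by Hoeffding's inequality this has probability at most $e^{-M/8}\leq n^{-2}$. By symmetry and a union bound, $\max_t|R_t|\leq T+M$ with probability at least $1-2/n$.

\emph{Distinct profiles.} A random distinct profile is within total variation distance $n^2/m$ of $n$ independent uniform projects, and the jump of a uniform project is within distance $h/m$ of a uniform jump. For $m\geq n^3$, the vector of jumps is thus within distance $2/n$ of the distribution just analysed. On distinct profiles the panel is always some $R_t$, since proposals are not repeated and $R_t$ costs at least $hb>b$. The average length is therefore at most $T+M+n\cdot4/n$.
\end{proof}

\begin{table}
\centering\small
\begin{tabular}{lcc}
\toprule
& Least length & Least average length ($m\geq n^3$)\\
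\midrule
All admissible rules & $2$ & at most $2$\\
Equitable, $n$ a power of two & between $\sqrt n$ and $\frac32n^{\log_43}$ & between $\sqrt n$ and $O(\sqrt{n\log n})$\\
Equitable, $n$ prime & $n$ & between $\sqrt n$ and $O(\sqrt{n\log n})$\\
Anonymous & $n$ & $n-o(1)$\\
\bottomrule
\end{tabular}
\caption{Bounds for non-wasteful U-FSSP-P shortlisting rules, for $n\geq3$, a strongly unanimous allocation rule, and cardinality- or cost-based preferences. The average-case bounds for equitable rules hold for all $n$.}
\label{tab:summary}
\end{table}

\section{Conclusion}

A shortlisting rule can discard most proposals and still resist unrestricted pessimistic manipulation. How many it can discard depends on how equal treatment is understood, as Table~\ref{tab:summary} shows. Anonymity permits no worst-case improvement on nomination. Giving all agents the same role permits a polynomial improvement when $n$ is a power of two, none when $n$ is prime, and a nearly quadratic one for every $n$ in our model of random proposals.

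Our bounds for equitable rules are not tight in general. For powers of two, we leave the optimal exponent between $1/2$ and $\log_43\approx0.793$. For odd composite $n$, we do not know whether any equitable admissible rule has length below $n$. On average, a factor of $\sqrt{\log n}$ remains. It would also be useful to know whether Proposition~\ref{prop:cheap} extends to unequal costs, since this would tell organisers whether a cap on the cost of projects is enough to make short anonymous shortlisting possible.

\end{document}
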